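# Provably Sound Self-Calibration: Detection Rates Certify Quantum Fault Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold theorems assume that every gate is accurate. A self-calibrating processor knows much less: it sees how often its detectors fire, and it tunes its controls to make them fire less. Here we prove that this information is enough. Consider any quantum low-density parity-check (LDPC) code with $n$ qubits and distance $d$, and a device whose syndrome extraction is an unknown constant-depth circuit of arbitrary channels. Before each extraction, a random Pauli is requested on every data qubit and is carried out by an unknown single-qubit channel. No operation is assumed to be close to its target. Suppose that every detector fires with probability below a constant in an experiment of two cycles. Then $T$ cycles have the statistics of an ideal memory with weak local stochastic Pauli faults, up to an error $nTe^{-\Omega(d)}$, a choice of local bases and labels, and a fixed logical Pauli. Thus $O(\log n)$ short runs certify an exponentially small logical error rate. The result extends to Clifford circuits with untrusted preparation and readout and, when the Paulis are exact, to arbitrary feedback among low-rate settings. It fails if the random Paulis are omitted, if only the mean detection rate is small, or if a third level persists between cycles.

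## I. Introduction

Quantum error correction suppresses logical errors exponentially once the physical noise is weak enough. This is known for stochastic faults [1–4], and it has recently been extended to coherent noise on LDPC codes [5,6]. In these theorems, "weak" means that each operation is close to a prescribed ideal one. A running processor cannot observe that condition.

What it can observe is the rate of detection events, and there is now a method of calibration built on this signal [7,8]. Gong and Hu [9] proved that, near a calibrated point and under exact Pauli twirling, the detection rate can be minimized efficiently. They also proposed it as a benchmark for autonomous controllers. They did not claim that it controls the logical error rate, and in the experiment of Ref. [8] separate logical measurements were used to confirm that the optimizer had not simply blinded the detectors. This leaves a basic question. If an arbitrary procedure drives the detection rates of an uncharacterized device down, is the resulting device fault tolerant?

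We show that it is. We prove a threshold theorem in which the only quantity assumed small is the largest detection rate. The other hypotheses are structural: the circuit has bounded depth, only the data qubits carry information from one cycle to the next, and each random Pauli request reaches only its own qubit. The circuit may be coherent, may have crosstalk, and need not resemble the intended one. The conclusion is an equivalence with local stochastic noise, so every decoder with a guarantee for that model inherits it. The main technical step is a general theorem about constant-depth states that nearly satisfy each check of an LDPC code.

The closest earlier results are those of Wagner et al. [10] and Xiao et al. [11], who determine logical noise from syndrome data. They obtain estimates where we obtain upper bounds. However, they assume that the device runs the correct circuit with local Pauli channels, each equal to the identity with probability above one half. Fujii and Hayashi [12] verify fault tolerance of an untrusted resource state using trusted measurements. Self-testing removes that trust for gate sets of known dimension [13,14] and for toric-code states [15], by dedicated tests of closeness to an ideal object. To our knowledge, no earlier result derives exponential error suppression from the detection rates of an untrusted device.

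## II. Detection rates and logical guarantees

Fix a stabilizer code with $n$ data qubits, distance $d$ and checks $S_1,\dots,S_{N_D}$. Each check has weight at most $w$, and each qubit lies in at most $w$ checks. We assume that every single-qubit Pauli error anticommutes with some check. Write $\langle P,Q\rangle=1$ if the Paulis $P,Q$ anticommute, and $0$ otherwise.

A *step of range $\Delta$* is an instrument of the following form. It appends finite-dimensional ancillas in a pure product state and applies a unitary $U$. It then measures and reports some qubits, outputs some other qubits, and discards the rest. The only restriction is that conjugation by $U$, or by $U^\dagger$, spreads the operators of any one site over at most $\Delta$ sites. Every constant-depth circuit of few-body channels is a step of constant range, whatever its gates and wiring. Leakage levels that are emptied within the step count as ancillas.

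One cycle of the device has two parts.

1. **Frame layer.** For each data qubit $q$, an independent uniform label $a_q\in\mathbb F_2^2$ is drawn and recorded. It requests the Pauli $\sigma_{a_q}$. The device applies an arbitrary qubit channel $\Lambda_{q,a_q}$, which we call a frame gate.
2. **Extraction.** The device applies an arbitrary step of range $\Delta$, which returns $n$ qubits and one bit $m_k$ for each check.

The detectors are
$$
D_{k,t}=m_{k,t}+m_{k,t-1}+\langle\sigma_{a_t},S_k\rangle \pmod 2, \tag{1}
$$
where $\sigma_{a_t}$ is the $n$-qubit Pauli requested in cycle $t$. The *detection rate* $DR_k$ is the probability that $D_{k,2}=1$ in a run of two cycles, started from any one fixed state.

To say what it means for the device to work, we use the usual *memory experiment*. The data start in $n$ Bell pairs with a noiseless reference. A perfect measurement of the checks gives $m_0$, the device runs $T$ cycles, and a second perfect measurement gives $m_{T+1}$. Equation (1) defines detectors for $1\le t\le T+1$, with $a_{T+1}=0$. Finally, a logical Bell measurement, corrected for the requested Paulis, returns a logical Pauli error $\ell$. A decoder succeeds if it predicts $\ell$ from the detectors. Its success probability is the entanglement fidelity of the corrected memory. The perfect operations appear only in this definition, and measuring $DR_k$ uses none of them.

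A *fault* consists of Pauli errors on data qubits, before a cycle or after the last one, and flips of reported bits. A random fault is *$p$-local stochastic* if every set $W$ of locations is entirely faulty with probability at most $p^{|W|}$.

Throughout, $C,c,\varepsilon_0,d_0$ denote positive constants that depend only on the locality parameters. The values of $C$ and $c$ may change between occurrences.

### A. A threshold theorem for untrusted devices

We first consider a device that behaves in the same way in every cycle.

**Theorem 1 (Detection rates certify a quantum memory).** *Let $d\ge d_0$, and suppose that $\max_k DR_k\le\varepsilon\le\varepsilon_0$. Then one can choose a basis for each data qubit, a labelling of each reported bit, and a logical Pauli $L_*$ such that the following holds for every $T$.*

*In the memory experiment, the joint distribution of the detectors and the logical error is within total variation distance $nT(C\varepsilon)^{cd}$ of that of an ideal memory which applies $L_*$ in each cycle and suffers a $C\varepsilon^c$-local stochastic fault. In particular, for even $T$, minimum-weight decoding fails with probability at most*
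$$
nT\,(C\varepsilon)^{cd}.
$$

The bases and labels serve only to match the device to the two perfect measurements. None of the three choices can be dropped. Rotating the bases, inverting a reported bit in every cycle, and applying a logical Pauli in every cycle are all invisible to the device's own detectors.

The hypothesis is cheap to test.

**Corollary 1 (Efficient certification).** *Repeat the two-cycle run independently $M=\lceil 12\varepsilon^{-1}\ln(N_D/\beta)\rceil$ times, and accept if no detector fires more than $\varepsilon M/2$ times. A device with $\max_kDR_k>\varepsilon$ is accepted with probability at most $\beta$. A device with $\max_k DR_k\le\varepsilon/4$ is rejected with probability at most $\beta$.*

Indeed, Chernoff bounds give $e^{-\varepsilon M/8}$ and $N_De^{-\varepsilon M/12}$ for the two probabilities. Corollary 1 is a stopping rule for any calibration method, including one that starts far from a working point and has no convergence guarantee.

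### B. Shallow states that nearly satisfy an LDPC code

The proof of Theorem 1 begins with two reductions.

First, the frame gates certify themselves. If detectors rarely fire, both bits of a label $a_q$ can be recovered from the rest of the experiment, although they entered through one qubit. This is superdense coding, and it forces the four channels $\Lambda_{q,a}$ to be close to the four Paulis in suitable bases. Exact rigidity of superdense coding is due to Nayak and Yuen [16]. We prove the elementary robust qubit version that we need.

Second, a uniformly random Pauli is the byproduct of a teleportation. As in Refs. [17,18], all $T$ cycles can then be prepared in parallel and joined by Bell measurements. The whole experiment becomes a constant-depth state, with weak corrections for the inexact frame gates.

Call a state $\Omega$ *$s$-shallow* if the Hilbert space, besides its factorization into physical *sites*, has a second factorization into *cells* with two properties. The state $\Omega$ is a product over the cells. Each cell is adjacent to at most $s$ sites and each site to at most $s$ cells, where adjacent means that some operators on the two fail to commute. For the output of a constant-depth circuit, the cells are the images of the input wires. Paulis act on a designated set of qubit sites, and the other sites may have any finite dimension.

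**Theorem 2 (Rigidity of shallow states).** *Let $\Omega$ be $s$-shallow, and let $\psi=\prod_i(1+f_i)\,\Omega$ be a unit vector, where the $f_i$ act on disjoint sets of at most $s$ sites. Let checks $K_i$ and observables $L_j$ be mutually commuting Hermitian Paulis. Assume that:*

1. *each check has weight at most $s$, and each site lies in at most $s$ checks;*
2. *every Pauli of weight less than $d$ that commutes with all checks commutes with all observables, and $d\ge d_0$;*
3. *$\|(1-K_i)\Omega\|\le\varepsilon$ and $\|f_i\|\le\varepsilon$ for all $i$, where $\varepsilon\le\varepsilon_0$.*

*Let $\tau(E)$ and $\lambda(E)$ be the bit strings recording which checks and observables anticommute with a Pauli $E$. Then there are a fixed string $\ell_0$ and a $C\varepsilon^c$-local stochastic Pauli $E$ such that the outcome of measuring all checks and observables on $\psi$ is within total variation distance $N(C\varepsilon)^{cd}$ of*
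$$
\big(\tau(E),\ \ell_0+\lambda(E)\big).
$$
*Here $N$ is the total number of checks and factors $f_i$.*

Nothing here says that $\psi$ comes from a code state by weak noise, and its overlap with the code space is typically exponentially small. The code need not be locally testable, so a sparse syndrome need not have a sparse explanation. The proof, in Appendix A, constructs the code state, shows that it has essentially one logical value, and then turns amplitudes into probabilities.

### C. Time-dependent drift and feedback

During self-calibration the extraction changes from cycle to cycle, in a way that depends on earlier faults. Let $\theta$ collect the controls and the drifting parameters of the hardware, and let $DR_k(\theta)$ be the detection rate with $\theta$ held fixed. In this subsection the frame gates are exact, as they are in Ref. [9].

**Theorem 3 (Soundness under arbitrary feedback).** *Let $\Theta$ be a connected set on which the extraction is a step of range $\Delta$ that depends continuously on $\theta$. Suppose that $d\ge d_0$ and that $DR_k(\theta)\le\varepsilon\le\varepsilon_0$ for all $k$ and all $\theta\in\Theta$. In each cycle, let $\theta_t\in\Theta$ be chosen by any randomized rule from the earlier detector values. Then the conclusion of Theorem 1 holds in the given bases, with one labelling and one $L_*$ for all of $\Theta$.*

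Neither convexity nor a bound on the speed or the total size of the drift is required. A controller protects the logical information as long as it keeps the device in one connected region of low detection rates.

### D. Clifford circuits with untrusted preparation and readout

Consider any sequence of steps of range $\Delta$, with a frame layer between consecutive steps. The first step has no quantum input, and the last has no quantum output. All steps and frame gates may be different. The *transcript* consists of $N$ symbols, namely the reported bits and the labels. Detectors and logical observables are affine functions of the transcript over $\mathbb F_2$.

A fault is now a change of some symbols. In a Clifford circuit, changing a label has the same effect as a Pauli error at that frame gate.

**Theorem 4 (Certification of circuits).** *Suppose that each detector involves at most $w$ symbols, each symbol enters at most $w$ detectors, and every change of a single label flips some detector. Suppose that a change of fewer than $d$ symbols that flips no detector flips no observable, where $d\ge d_0$. If every detector fires with probability at most $\varepsilon\le\varepsilon_0$, then the detectors and observables are within total variation distance $N(C\varepsilon)^{cd}$ of fixed values $(0,\ell_0)$ altered by a $C\varepsilon^c$-local stochastic fault.*

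This covers the deterministic observables of LDPC Clifford circuits, such as those built from transversal gates and lattice surgery. No perfect operation appears in the statement. The decoded observables equal $\ell_0$ except with exponentially small probability, so a single run reveals whether $\ell_0$ is the intended value.

## III. Necessity of the hypotheses

Three examples show that the main hypotheses cannot be removed. All use the planar surface code [2]. Let $q_1,\dots,q_d$ support a shortest logical operator $\bar X$, and let $c_j$ be the $Z$ check containing $q_j$ and $q_{j+1}$.

**Random frames are needed.** Without them, a device that reports zeros and depolarizes the data has detection rate zero.

**The mean detection rate is not enough.** Follow each perfect extraction by an $X$ error on each $q_j$, independently with probability $1/2$. Only the $d-1$ checks $c_j$ ever fire, so the mean rate, which is the objective in Refs. [8,9], is $O(1/d)$. But the errors $E$ and $E\bar X$ are equally likely, so one cycle completely dephases the logical qubit.

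**A persistent third level defeats the certificate.** Give each $q_j$ a level $|2\rangle$ on which the frame gates act trivially, and start with these levels empty. The extraction does the following.

1. It replaces each $q_j$ found in $|2\rangle$ by a maximally mixed qubit, and then measures all checks perfectly.
2. If $q_j$ was found in $|2\rangle$ and $j<d$, it reports a random bit for $c_j$ and resets $q_{j+1}$ to $|2\rangle$.
3. It resets $q_1$ to $|2\rangle$ with probability $\varepsilon$.

At any time, each site is leaked with probability at most $\varepsilon$. Every detector therefore fires with probability at most $8\varepsilon$, at all times.

An excitation launched in cycle $t$ randomizes $q_j$ and the bit of $c_j$ in cycle $t+j$. Consider the fault consisting of $X$ on $q_j$ and a flip of that bit, in cycle $t+j$ for every $j$. It flips no detector and applies $\bar X$. Adding it leaves the distribution of faults unchanged, so the logical qubit is completely dephased. Every decoder thus fails with probability at least $\frac12[1-(1-\varepsilon)^{T-d}]$ for $T\ge d$.

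In each example the failure breaks entanglement, so no choice of bases repairs it.

## IV. Discussion

The detection rate was introduced as a convenient substitute for the logical error rate. Theorem 1 shows that, under structural assumptions alone, it is also a certificate. Together with the examples, this suggests three rules for a self-calibrating processor: apply random physical Paulis between cycles, monitor the worst detector as well as the mean, and remove leakage in every cycle.

The results have limits. The constant $\varepsilon_0$ that the proof gives is far below present detection rates, so we establish that a threshold exists and do not give a practical value for it. Rare events that strike a whole chip violate the range assumption. Theorem 3 needs exact frame gates, and it does not supply a controller that stays inside $\Theta$. Finally, we do not certify non-Clifford gates. Certifying magic-state preparation from its own detectors is the natural next problem.

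## Appendix A: Rigidity of shallow states

We prove Theorem 2 with two standard tools: the cluster expansion [19], and the commuting creation operators of ground-state perturbation theory [20]. A related scalar expansion for shallow circuits appears in Ref. [21].

### 1. The setup

**Supports.** Index the checks and the factors $f_i$ together by a set $I$. Put $O_i=(K_i-1)/2$ for a check and $O_i=f_i$ for a factor. For a check, both $-O_i$ and $1+O_i$ are projectors.

An operator on some sites is supported on the adjacent cells, and conversely. Let $B_i$ be the cells adjacent to the sites of $O_i$, let $Y_i$ be the sites adjacent to $B_i$, and let $B_i^+\supseteq B_i$ be the cells adjacent to $Y_i$. These sets have at most $h=s^4$ elements. We take $d_0>2h$. For $S\subseteq I$, write $B_S,Y_S,B_S^+$ for the unions over $S$.

Join $i$ and $i'$ when $B_i^+$ meets $B_{i'}^+$. This graph has degree less than a constant $g$. Each cell lies in at most $g$ of the $B_i^+$, and each site in at most $g$ of the $Y_i$.

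The letter $X$ always denotes a nonempty connected subset of $I$. At most $(eg)^m$ such sets of size $m$ contain a given vertex. Hence, for $eg\eta\le1/2$,
$$
\sum_{X\ni i}\eta^{|X|}\le2eg\eta,\qquad \sum_{|X|\ge m}\eta^{|X|}\le2N(eg\eta)^m. \tag{A1}
$$

We write $\eta$ for quantities of the form $C\varepsilon^c$, and $\delta$ for quantities of the form $N(C\varepsilon)^{cd}$. Their constants change finitely many times. We may assume that both are below any given constant: $\eta$ by the choice of $\varepsilon_0$, and $\delta$ because the theorem is otherwise trivial after enlarging $C$.

**Pauli components.** Let $\mathcal P$ be the abelian group of Paulis modulo phase. Every operator has a unique expansion $O=\sum_{E\in\mathcal P}O^E$, in which $O^E$ is $E$ tensored with an operator on the remaining sites. Since $O^E$ is a signed average of Pauli conjugates of $O$, we have $\|O^E\|\le\|O\|$. If $O$ is supported on $B_X$, it has at most $4^{h|X|}$ nonzero components. Each is supported on $Y_X$, and hence on $B_X^+$.

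Call $E$ *heavy* if its weight is at least $d/2$. A heavy Pauli inside $Y_X$ requires $|X|\ge d/2h$. For each syndrome $\tau$, fix a minimum-weight Pauli $E_\tau$ with that syndrome, and put
$$
\kappa(E)=\lambda(E)+\lambda(E_{\tau(E)}).
$$
If $E$ is not heavy, then $EE_{\tau(E)}$ has zero syndrome and weight less than $d$. Thus
$$
\kappa(E)=0\quad\text{unless $E$ is heavy.} \tag{A2}
$$

### 2. A cluster expansion with values in an algebra

**Lemma 1.** *Let $z_S$, for $S\subseteq I$, lie in a finite-dimensional commutative Banach algebra with $\|1\|=1$. Suppose that $z_\emptyset=1$, that $\|z_S\|\le\zeta^{|S|}$, and that $z_{S\cup S'}=z_Sz_{S'}$ whenever $S,S'$ are disjoint and nonadjacent. If $R:=(3eg2^g\zeta)^{-1}\ge2$, then*
$$
\sum_{S\subseteq I}z_S=\exp\sum_X\alpha_X,\qquad\|\alpha_X\|\le(4/R)^{|X|},
$$
*where $\alpha_X$ lies in the algebra generated by the $z_S$ with $S\subseteq X$.*

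*Proof.* We follow Dobrushin's induction. For $J\subseteq I$ and complex $|t|\le R$, let $Z_J=\sum_{S\subseteq J}t^{|S|}z_S$. For $i\in J$, separating the component of $S$ that contains $i$ gives
$$
Z_J=Z_{J\setminus i}+\sum_{X:\ i\in X\subseteq J}t^{|X|}z_XZ_{J\setminus\bar X}.
$$
Here $\bar X$ is $X$ together with its neighbors, so $|\bar X|\le g|X|$.

We claim that $Z_J$ is invertible and that $\|Z_JZ_{J\setminus i}^{-1}-1\|\le1/2$. If this holds for smaller sets, then removing vertices one at a time gives $\|Z_{J\setminus\bar X}Z_{J\setminus i}^{-1}\|\le2^{g|X|}$. Therefore
$$
\|Z_JZ_{J\setminus i}^{-1}-1\|\le\sum_{m\ge1}(egR\zeta2^g)^m=\tfrac12,
$$
which proves the claim. Summing the logarithms of these ratios defines $\log Z_J$. It is analytic in $t$, vanishes at $t=0$, and has norm at most $|J|$.

For $S\subseteq I$, put $\alpha_S(t)=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\log Z_J$. Then $\sum_S\alpha_S=\log Z_I$. If $S$ is disconnected, $\log Z_J$ is additive over its components, so $\alpha_S=0$.

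The Taylor series of $\log Z_J$ consists of products $\prod_u t^{|S_u|}z_{S_u}$ with all $S_u\subseteq J$, and their coefficients do not depend on $J$. The alternating sum keeps only the products with $\bigcup_uS_u=S$. So $\alpha_X(t)$ lies in the stated algebra and vanishes to order $|X|$ at zero. The Schwarz lemma gives $\|\alpha_X(1)\|\le2^{|X|}|X|R^{-|X|}$. ∎

### 3. Rounding to an exact code state

Let $\Omega_j$ be the state of cell $j$, and let $\Pi_j=1-|\Omega_j\rangle\langle\Omega_j|$. Every vector is uniquely $v=\sum_Av_A\otimes\Omega_{A^c}$, where $A$ is a set of cells and $\Pi_jv_A=v_A$ for all $j\in A$. Define
$$
\hat v=\sum_A|v_A\rangle\langle\Omega_A|\otimes 1_{A^c},\qquad\|\hat v\|_1=\|v\|_1=\sum_A\|v_A\|.
$$
The *creation operator* $\hat v$ satisfies $\hat v\Omega=v$ and $\|\hat v\|\le\|v\|_1$. Terms with overlapping sets $A$ multiply to zero, and terms with disjoint sets multiply by tensor product. The creation operators therefore form a commutative Banach algebra under $\|\cdot\|_1$.

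An operator $O$ on a set $B$ of cells maps each component of $v$ to at most $2^{|B|}$ components. Thus
$$
\|Ov\|_1\le2^{|B|}\|O\|\,\|v\|_1. \tag{A3}
$$

Let $\varphi$ be the projection of $\psi$ onto the space where every $K_i=1$. We do not normalize it.

**Lemma 2.** *We have $\varphi=e^{\alpha}\Omega$ and $\psi=e^{\beta}\Omega$, where $\alpha=\sum_X\alpha_X$ and $\beta=\sum_X\beta_X$. The terms are creation operators supported on $B_X$, with $\|\alpha_X\|_1,\|\beta_X\|_1\le\eta^{|X|}$. In particular, $\varphi\ne0$.*

*Proof.* Let $O_S$ be the product of the $O_i$ with $i\in S$, with the checks on the left. Then $\varphi=\sum_SO_S\Omega$. Let $z_S$ be the creation operator of $O_S\Omega$. It is supported on $B_S$, and it factorizes over nonadjacent sets because $\Omega$ is a product over cells.

Suppose that $S$ contains $r$ factors $f_i$. At least $|S|-gr$ checks in $S$ are adjacent to none of them. Among these we can choose at least $|S|/g-r$ pairwise nonadjacent ones. The chosen checks commute with everything in $O_S$, so we may apply them to $\Omega$ first. They act on disjoint cells, and each contributes a factor of at most $\varepsilon$ to the norm. So does each $f_i$. Hence $\|O_S\Omega\|\le\varepsilon^{|S|/g}$, and
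$$
\|z_S\|_1\le(2^h\varepsilon^{1/g})^{|S|}.
$$
Lemma 1 now gives $\alpha$. Applying it to the factors alone gives $\beta$. ∎

### 4. The code state has one logical value

Write $\varphi=\sum_\ell\varphi_\ell$, where $\varphi_\ell$ is the component on which the observables have outcome $\ell$. Put $u_\ell=e^{-\alpha}\varphi_\ell$, so that $\sum_\ell u_\ell=\Omega$. Choose $\ell_0$ to maximize $\|\varphi_\ell\|$.

**Lemma 3.** *We have $\rho:=\sum_{\ell\ne\ell_0}\|u_\ell\|_1\le\delta$.*

*Proof.* The vector $\varphi$ is determined, up to a scalar, by a family of quasi-local equations. We show that each $\varphi_\ell$ nearly satisfies them too.

The commutator $[\Pi_j,\hat v]$ is the sum of the terms of $\hat v$ with $j\in A$. It is a creation operator, so it commutes with $\alpha$. Therefore
$$
F_j:=e^{\alpha}\Pi_je^{-\alpha}=\Pi_j-\sum_{X:\ j\in B_X}[\Pi_j,\alpha_X],\qquad F_j\varphi=0.
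$$

Let $\mathcal H_\ell$ be the sum, over syndromes $\tau$, of the joint eigenspaces with outcome $(\tau,\ell+\lambda(E_\tau))$. These spaces are mutually orthogonal, and $F_j^E\varphi_\ell\in\mathcal H_{\ell+\kappa(E)}$. Projecting $F_j\varphi=0$ onto $\mathcal H_\ell$ gives $\sum_EF_j^E\varphi_{\ell+\kappa(E)}=0$. Subtract this from $F_j\varphi_\ell$, use (A2), and apply $e^{-\alpha}$. The result is
$$
\Pi_ju_\ell=\sum_{E\text{ heavy}}e^{-\alpha}F_j^Ee^{\alpha}\,\big(u_\ell-u_{\ell+\kappa(E)}\big). \tag{A4}
$$

Since $d>2h$, the operator $\Pi_j$ has no heavy component. The sum in (A4) thus consists of operators $O=-[\Pi_j,\alpha_X]^E$ with $|X|\ge d/2h$. Each has norm at most $\eta^{|X|}$ and is supported on $B_X^+$.

In $e^{-\alpha}Oe^{\alpha}$, all terms of $\alpha$ that avoid $B_X^+$ cancel. By (A1), the others have total $\|\cdot\|_1$-norm at most $h|X|$. With (A3), this gives
$$
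\|e^{-\alpha}Oe^{\alpha}v\|_1\le(2e^2)^{h|X|}\eta^{|X|}\|v\|_1 .
$$
For a given $X$, there are at most $h|X|$ cells $j$ and $4^{h|X|}$ Paulis $E$. Put $r_\ell=\sum_j\|\Pi_ju_\ell\|_1$. Summing (A4) over $j$ and $\ell$ and using (A1), we obtain
$$
\sum_\ell r_\ell\le\delta\sum_\ell\|u_\ell\|_1\le\delta(1+2\rho). \tag{A5}
$$
The last inequality uses $\sum_\ell u_\ell=\Omega$.

Write $u_\ell=b_\ell\Omega+v_\ell$ with $v_\ell\perp\Omega$. Then $\|v_\ell\|_1\le r_\ell$. Because creation operators commute,
$$
\varphi_\ell=\hat u_\ell\varphi=b_\ell\varphi+\hat v_\ell\varphi .
$$
Projecting away from outcome $\ell$ gives $|b_\ell|\,\|\varphi-\varphi_\ell\|\le r_\ell\|\varphi\|$. For $\ell\ne\ell_0$, we have $\|\varphi-\varphi_\ell\|\ge\|\varphi\|/\sqrt2$, and hence $\|u_\ell\|_1\le3r_\ell$. Now (A5) gives $\rho\le3\delta(1+2\rho)$, which implies $\rho\le6\delta$ when $\delta\le1/12$. ∎

### 5. From amplitudes to a stochastic fault

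Let $G=e^{\beta-\alpha}$, so that $\psi=G\varphi$. Define the complex weights
$$
q(E)=\langle\psi|G^E|\varphi\rangle,\qquad\text{so that}\quad\sum_Eq(E)=1.
$$
We regard $q=\sum_Eq(E)[E]$ as an element of the group algebra of $\mathcal P$. The product is convolution, and the norm is the sum of the absolute values of the coefficients. The homomorphism $\pi(E)=(\tau(E),\lambda(E))$ extends to a homomorphism $\pi$ of group algebras. Let $\mu(y)$ be the true probability of the outcome $y+(0,\ell_0)$.

**Lemma 4.** *We have $\|\pi q-\mu\|\le\delta$, and the syndrome marginals of $\pi q$ and $\mu$ agree exactly. Moreover,*
$$
q=\exp\sum_E\nu(E)\big([E]-1\big),\qquad\nu=\sum_X\nu_X, \tag{A6}
$$
*where $\nu_X$ is supported on Paulis inside $Y_X$ and $\|\nu_X\|\le\eta^{|X|}$.*

*Proof.* Let $P_y$ project onto outcome $y$. Since $G^E\varphi_\ell$ has outcome $\pi(E)+(0,\ell)$,
$$
\mu(y)=\sum_\ell\langle\psi|P_{y+(0,\ell_0)}G|\varphi_\ell\rangle,\qquad
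(\pi q)(y)=\sum_\ell\langle\psi|P_{y+(0,\ell)}G|\varphi_\ell\rangle .
$$
The syndrome marginals agree, and so do the terms with $\ell=\ell_0$. For the other terms, use $\sum_y|\langle\psi|P_y|v\rangle|\le\|v\|$ and $\|G\varphi_\ell\|=\|\hat u_\ell\psi\|\le\|u_\ell\|_1$. This gives $\|\pi q-\mu\|\le2\rho$.

Next put $O^\sharp=\sum_EO^E[E]$, with the submultiplicative norm $\sum_E\|O^E\|$. The map $O\mapsto O^\sharp$ is multiplicative. Hence
$$
q=\langle\Omega|\prod_Xe^{\beta_X^\dagger}\ \prod_X\big(e^{\beta_X-\alpha_X}\big)^\sharp\ \prod_Xe^{\alpha_X}|\Omega\rangle .
$$
Each factor is the identity plus a term of norm at most $\eta^{|X|}$ supported on $B_X^+$. Expand the three products. Let $z_S$ collect the terms in which the union of the chosen sets $X$ is $S$.

The element $z_S$ involves only Paulis inside $Y_S$. It factorizes over nonadjacent sets, because these act on disjoint cells of $\Omega$. In each term, the sizes of the chosen sets add up to at least $|S|$. So (A1) gives
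$$
\|z_S\|\le\eta^{|S|/2}\prod_{X\subseteq S}\big(1+\eta^{|X|/2}\big)^3\le(e\sqrt\eta)^{|S|}.
$$
Lemma 1 yields $q=\exp\sum_X\nu_X$. Finally, $\sum_Eq(E)=1$ means that $\exp\sum_E\nu(E)=1$, which gives (A6). ∎

Equation (A6) has the form of a Pauli–Lindblad noise model [22], except that its rates are complex. It remains to remove their imaginary and negative parts.

*Proof of Theorem 2.*

**Imaginary rates.** Let $\omega=\sum_E\operatorname{Im}\nu(E)\,([E]-1)$. For a set $J$ of checks, let $\chi_J(E)=(-1)^{\sum_{i\in J}\tau_i(E)}$, extended linearly to the group algebra.

By Lemma 4, $\chi_J(q)$ is a Fourier coefficient of the true syndrome distribution, so it is real. By (A6), the number $\chi_J(\omega)$ then satisfies $\sin\chi_J(\omega)=0$. It vanishes for $J=\emptyset$. Adding a check $i$ to $J$ changes it by at most twice the sum of $\|\nu_X\|$ over those $X$ for which $Y_X$ meets the support of $K_i$. By (A1), this change is less than $1$. Hence $\chi_J(\omega)=0$ for every $J$.

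By Fourier inversion, the syndrome marginal of $\omega$ is zero. So $\omega$ also has zero image under the map $E\mapsto(\tau(E),\lambda(E_{\tau(E)}))$. By (A2), this map differs from $\pi$ only on heavy Paulis. Therefore
$$
\|\pi\omega\|\le2\sum_{E\text{ heavy}}|\nu(E)|\le\delta .
$$
The element $\tilde q=qe^{-i\omega}$ has the form (A6) with the real rates $\operatorname{Re}\nu$. By Lemma 4 and the last bound, it still satisfies $\|\pi\tilde q-\mu\|\le\delta$.

**Negative rates.** Split $\operatorname{Re}\nu=\nu_+-\nu_-$ into its positive and negative parts, and put
$$
p_\pm=\exp\sum_E\nu_\pm(E)\big([E]-1\big).
$$
These are probability distributions. Each is the law of a product in which $E$ occurs an independent Poisson number of times, with mean $\nu_\pm(E)$. Since $\tilde q\,p_-=p_+$, we have $\|\mu\cdot\pi p_--\pi p_+\|\le\delta$.

Draw $y\sim\mu$ and, independently, $E_-\sim p_-$. By the last bound, they can be coupled to $E_+\sim p_+$ so that $y+\pi(E_-)=\pi(E_+)$ except with probability $\delta$. On that event, $y=\pi(E)$ for $E=E_+E_-$.

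**Local stochasticity.** We have $\nu_\pm\le\sum_X|\nu_X|$ pointwise. The support of $E_\pm$ is therefore contained in a union of sets $Y_X$, in which each $X$ occurs independently with probability at most $\eta^{|X|}$. If this union covers a nonempty set $W$, then the sets $X$ that occur and have $Y_X\cap W\neq\emptyset$ have total size at least $|W|/h$. Thus
$$
\Pr[W\subseteq\operatorname{supp}E_\pm]\le\eta^{|W|/2h}\prod_{X:\ Y_X\cap W\ne\emptyset}\big(1+\eta^{|X|/2}\big)\le p_1^{|W|},
$$
where $p_1=e\,\eta^{1/2h}$. If $E$ covers $W$, then $E_+$ or $E_-$ covers at least half of it. For any coupling, this has probability at most
$$
2\cdot2^{|W|}p_1^{|W|/2}\le(4\sqrt{p_1})^{|W|}.
$$
So $E$ is $C\varepsilon^c$-local stochastic. ∎

## Appendix B: From untrusted devices to shallow states

### 1. The frame gates

**Lemma 5.** *Let $\Lambda_a$, $a\in\mathbb F_2^2$, be qubit channels, applied to a qubit that may be entangled with another system. Suppose that a uniformly random $a$ can be identified from the joint output with error probability at most $\varepsilon$. Then there are unitaries $V,W$ such that each $\Lambda_a$ is within $O(\sqrt\varepsilon)$ of conjugation by $V\sigma_aW$ in diamond norm.*

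*Proof.* Give the receiver a purification and restrict to its Schmidt support. We may then assume that the input is a pure state $\xi$ of two qubits. Let $\varrho_a$ be the outputs, let $M_a$ be the measurement operators, and put $s_a=\operatorname{tr}M_a\varrho_a$.

We have $\sum_as_a\ge4-4\varepsilon$, $\operatorname{tr}M_a\ge s_a$, and $\sum_a\operatorname{tr}M_a=4$. It follows that $s_a\ge1-4\varepsilon$ and $\operatorname{tr}M_a\le s_a+4\varepsilon$. Hence
$$
\|\varrho_a\|\ge s_a/\operatorname{tr}M_a\ge1-4\varepsilon .
$$
So $\varrho_a$ is within $O(\varepsilon)$ of a pure state $v_a$. The measurement distinguishes these states with error $O(\varepsilon)$, so $\langle v_a|v_b\rangle=O(\sqrt\varepsilon)$ for $a\ne b$. Consequently, $\sum_a\varrho_a=1+O(\sqrt\varepsilon)$.

All $\varrho_a$ have the same marginal as $\xi$ on the second qubit, so this marginal is $\frac12+O(\sqrt\varepsilon)$. Therefore $\xi$ and all $v_a$ are within $O(\sqrt\varepsilon)$ of maximally entangled states. After a rotation of the second qubit, we may take these to be the Bell state $\Phi$ and the states $(U_a\otimes1)\Phi$, with $U_a\in SU(2)$. Comparing Choi states shows that $\Lambda_a$ is within $O(\sqrt\varepsilon)$ of conjugation by $U_a$.

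Also, $\operatorname{tr}U_a^\dagger U_b=O(\sqrt\varepsilon)$ for $a\neq b$. As unit quaternions, the $U_a$ are thus within $O(\sqrt\varepsilon)$ of an orthonormal basis of $\mathbb R^4$. After a possible change of one sign, this basis is a rotation of $(1,iX,iY,iZ)$. Every rotation of the quaternions has the form $x\mapsto VxW$. ∎

Consider a frame gate such that every change of its label flips a detector. Then two detectors depend on the label through linearly independent parities. A receiver who is given the output qubit, all other qubits and all other symbols can finish the experiment and solve for the label that makes both detectors vanish. If each detector fires with probability at most $\varepsilon$, the receiver errs with probability at most $2\varepsilon$. So Lemma 5 applies.

Absorb $V$ and $W$ into the neighboring steps, which does not change their range. The frame gate is then within $\gamma=C\sqrt\varepsilon$ of the requested Pauli.

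**Lemma 6.** *Suppose that all frame gates are within $\gamma$ of the requested Paulis. Let $D$ be a parity of at most $w'$ symbols. Replacing all frame gates by exact Paulis changes $\Pr[D=1]$ by $O(w'^2\Delta\gamma)$.*

*Proof.* Compute $\mathbb E(-1)^D$ backwards in the Heisenberg picture, weighting each symbol by its sign in $(-1)^D$. All the weighted maps are complete contractions.

On a given frame layer, $D$ depends on the labels through $\langle\sigma_a,P\rangle$ for some Pauli $P$. If the layer is exact, its weighted map projects every operator onto a multiple of $P$. Pulling this back through the preceding step gives an operator on at most $w'\Delta$ qubits. That operator is a scalar if $D$ involves neither the layer nor the step.

Now replace the layers one at a time, starting from the last. Consider a qubit outside both the support of $P$ and the support of the operator arriving at the layer. Its frame gate acts trivially, whether exact or not, because adjoints of channels are unital. Each replacement therefore costs at most $w'(\Delta+1)\gamma$, and at most $2w'$ replacements cost anything. ∎

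### 2. Teleporting between steps

**Lemma 7.** *Consider a sequence of steps, the first without input, separated by frame gates within $\gamma$ of the requested Paulis. A purification of the final state and the transcript has the form $\psi=\prod_i(1+f_i)\Omega$ of Theorem 2, with $s=O(\Delta)$ and $\|f_i\|=O(\sqrt\gamma)$. Here $\Omega$ purifies the same experiment with exact frame gates.*

*Proof.* Prepare the purified Choi state of every step in parallel, by running the step on halves of Bell pairs and keeping the reported bits coherent. The other halves form the reference register of that step.

For each frame gate, take the output qubit $o$ of the earlier step and the matching reference qubit $o'$ of the later step. Apply the two-qubit unitary
$$
J=\sum_a|a\rangle\langle\Phi|_{oo'}\,(\sigma_a)_o .
$$
By the teleportation identity, this feeds $\frac12\sum_a|a\rangle\otimes\sigma_a\xi$ into the later step whenever the earlier step outputs $\xi$. Append an ancilla $|0\rangle$ for each frame gate. The resulting state is $\Omega$. It is shallow, and its cells are the images of the Bell pairs and the ancillas.

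Two channels at diamond distance $\gamma$ have Stinespring isometries at operator distance at most $\sqrt\gamma$ [23]. So $\Lambda_a$ has an isometry $A_a$ with $\|A_a-\sigma_a\otimes|0\rangle\|\le\sqrt\gamma$. By the same teleportation identity, the true experiment is obtained exactly by using
$$
J'=\sum_a|a\rangle\langle\Phi|_{oo'}(A_a)_o
$$
in place of the isometry $J_0=J\otimes|0\rangle$. Finally, $J'=(1+f)J_0$ for $f=(J'-J_0)J_0^\dagger$. This operator acts on three sites and has norm at most $2\sqrt\gamma$. ∎

*Proof of Theorem 4.* By Lemma 5 and the discussion after it, we may assume that all frame gates are within $\gamma=C\sqrt\varepsilon$ of the requested Paulis. Take $\psi$ and $\Omega$ from Lemma 7. The detectors and observables are signed products of $Z$ operators on the transcript. By Lemma 6, each detector fires in $\Omega$ with probability at most $C\sqrt\varepsilon$.

The $X$ part of a Pauli on the transcript is a change of symbols, and its $Z$ part has no effect. So the distance hypothesis of Theorem 2 holds, and that theorem applies with $C\varepsilon^{1/4}$ in place of $\varepsilon$. Each symbol occupies at most two qubits, so passing from qubits to symbols at most doubles the local stochastic parameter. ∎

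## Appendix C: Guarantees for quantum memories

### 1. Decoding

We recall the standard bound of Refs. [3,4].

**Lemma 8.** *Suppose that there are $N$ fault locations, with bounded incidence between locations and detectors. Suppose that no undetected fault of weight less than $d$ flips an observable. Under $p$-local stochastic faults, minimum-weight decoding fails with probability at most $N(Cp)^{d/2}$.*

*Proof.* Join locations that share a detector, and consider the set on which the true and decoded faults differ. The difference restricted to any connected component is undetected. By minimality of the decoded fault, at least half of each component is truly faulty. Failure requires a component of some size $m\ge d$. There are at most $NC^m$ candidates of size $m$, and each is half faulty with probability at most $2^mp^{m/2}$. Summing over $m$ gives the bound. ∎

We will use one consequence. When the combined error of Theorem 2 and Lemma 8 is below $1/2$, the string $\ell_0$ is the unique value that the decoded observables take with probability above $1/2$. Therefore $\ell_0$ is constant along any connected, continuous family of states satisfying the hypotheses. If the combined error is at least $1/2$, the theorems below are trivial after enlarging $C$.

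### 2. Exact frames and feedback

On the Choi state of one extraction, with reference register $R$, consider the commuting Paulis
$$
K_k^{\rm in}=(S_k^{\mathsf T})_R\,Z_{m_k},\qquad K_k^{\rm out}=Z_{m_k}\,(S_k)_{\rm out},\qquad (L^{\mathsf T})_R\,L_{\rm out}. \tag{C1}
$$
Here $L$ runs over generators of the logical Pauli group.

Join the cycles by teleportation, as in Lemma 7, treating the initial Bell pairs as step $0$. For any Pauli $P$, the sign $(-1)^{\langle\sigma_{a_t},P\rangle}$ is the value of $P\otimes P^{\mathsf T}$ on the output of step $t-1$ and the reference of step $t$. With exact frame gates, it follows that
$$
(-1)^{D_{k,t}}=K^{\rm out}_{k,t-1}K^{\rm in}_{k,t},\qquad K^{\rm out}_{k,0}=K^{\rm in}_{k,T+1}=1. \tag{C2}
$$
Likewise, each bit of the logical error $\ell$ is given by the product of $L^{\mathsf T}\otimes L$ over the cycles.

Different Choi states are independent. For a fixed extraction, (C2) therefore gives
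$$
1-2DR_k=\langle K_k^{\rm out}\rangle\langle K_k^{\rm in}\rangle. \tag{C3}
$$

*Proof of Theorem 3.* By (C3), the two expectations have the same sign and modulus at least $1-2\varepsilon$. The sign is constant on the connected set $\Theta$. Relabel $m_k$ so that it is positive.

A Pauli on the reference or the output acts on (C1) as a data error before or after the extraction. An $X$ on a reported bit acts as a flip. If the resulting fault flips no check in (C1), then the two data errors have the same syndrome. If the fault also has weight less than $d$, their product is a stabilizer. So Theorem 2 applies to the Choi state, with no factors $f_i$.

The outcomes of (C1) can thus be coupled, except with probability $n(C\varepsilon)^{cd}$, to a local stochastic fault together with a fixed logical Pauli. By the remark after Lemma 8, this Pauli $L_*$ is the same for all $\theta\in\Theta$.

Now generate the adaptive experiment by preparing the Choi state for $\theta_t$ at time $t$. The controller needs only the operators (C2), which commute with the Bell measurements. We may therefore postpone the Bell measurements and measure (C2) directly. The logical error is also a product of operators (C1), so the Bell measurements can be omitted altogether.

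All remaining measurements commute with (C1). Hence we may measure (C1) on each Choi state as soon as it is prepared, without changing the statistics. Given the past, these outcomes have the distribution belonging to $\theta_t$.

Apply the coupling one cycle at a time. Each cycle's fault is local stochastic conditionally on the past, so the union of the faults is local stochastic. Merging the data errors on the two sides of a frame layer at most doubles the parameter. The coupling errors add to $nT(C\varepsilon)^{cd}$. Lemma 8 gives the decoding bound, once we check its distance hypothesis.

For that, sum (1) over $t$. The flips of reported bits cancel, so the product of the data errors in an undetected fault has zero syndrome. If the fault has weight less than $d$, this product is a stabilizer. ∎

### 3. Untrusted frames

*Proof of Theorem 1.* Apply Lemma 5 to the second frame layer of the two-cycle run. This is possible because every single-qubit Pauli anticommutes with a check. Up to $\gamma=C\sqrt\varepsilon$, the frame gate on qubit $q$ is conjugation by $V_q\sigma_aW_q$.

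Change the basis of each data qubit by $W_q$. In the new bases, a cycle consists of frame gates within $\gamma$ of the Paulis, followed by a modified extraction. The modified extraction applies $\bigotimes_qV_q$, then the original extraction, and then $\bigotimes_qW_q$. It still has range $\Delta$.

By Lemma 6, the modified extraction has detection rates at most $C\sqrt\varepsilon$ when used with exact frame gates. By (C3), we can relabel its reported bits so that
$$
\langle K_k^{\rm in}\rangle,\ \langle K_k^{\rm out}\rangle\ge1-C\sqrt\varepsilon .
$$

Apply Lemma 7 to the whole memory experiment. The initial measurement of $S_k$ is equivalent to measuring $S_k^{\mathsf T}$ on the noiseless reference, so it can be postponed to the end. The detectors and the bits of $\ell$ are then commuting Paulis on the reference, the transcript and the final output. The detectors have bounded weight and overlap. By (C2), each fires in $\Omega$ with probability at most $C\sqrt\varepsilon$.

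A Pauli on these registers acts on the detectors and on $\ell$ exactly as a fault does:

- an $X$ on a reported bit acts as a flip;
- the $X$ part on a label acts as a data error in that cycle;
- a Pauli on the reference or the final output acts as a data error at the beginning or the end;
- a $Z$ on the transcript has no effect.

Each fault location corresponds to at most three qubits. The distance hypothesis holds, as shown at the end of the previous proof. Theorem 2, with $C\varepsilon^{1/4}$ in place of $\varepsilon$ and $N=O(nT)$, now gives the claimed approximation for some fixed logical Pauli $\ell_0$.

It remains to identify $\ell_0$. Interpolate linearly between each frame gate and the exact Pauli. Every device on this path has frame gates within $\gamma$ of the Paulis and the same state $\Omega$. By the remark after Lemma 8, $\ell_0$ is constant along the path. At the exact end, Theorem 3 applies with a single setting, and it shows that $\ell_0$ is the $T$-th power of one logical Pauli $L_*$.

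For even $T$ this power is trivial, and Lemma 8 bounds the failure probability of minimum-weight decoding by $nT(C\varepsilon)^{cd}$. ∎
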